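\documentclass{llncs}
\usepackage{amsmath,amssymb,xspace,tikz}

\newcommand{\dtmc}{\mathcal{M}}
\newcommand{\tpm}{\mathbf{P}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\U}{\,\mathcal{U}\,}
\newcommand{\Ub}[1]{\,\mathcal{U}^{#1}\,}
\newcommand{\F}{\Diamond}
\newcommand{\tru}{\mathtt{true}}
\newcommand{\HyperPCTL}{\textsf{\small HyperPCTL}\xspace}
\newcommand{\PCTL}{\textsf{\small PCTL}\xspace}
\newcommand{\AM}{\mathsf{AM}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\GapReach}{\textsc{GapReach}\xspace}
\newcommand{\GapUntil}{\textsc{GapUntil}\xspace}
\newcommand{\meet}{\mathit{meet}}
\newcommand{\lev}{\mathit{lev}}
\newcommand{\comb}{\mathit{Comb}}
\renewcommand{\qed}{\hfill$\blacksquare$}

\title{Meeting Random Walks: A Tight Lower Bound for Approximating HyperPCTL Reachability}
\author{Claude}
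\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
\HyperPCTL model checking on Markov chains is $\PSPACE$-hard, but the original
proof uses no probabilities. In this paper, we determine how hard it is to
\emph{approximate} a probability over $n$ independent executions, up to an
inverse-polynomial additive error. For reaching a propositional target, the
problem is complete for the promise version of the Arthur--Merlin class $\AM$.
The lower bound holds already for telling probability $0.99$ from $0.01$ for the
event that $n$ executions from one state ever satisfy one atomic proposition at
the same time. For each fixed $n\geq 2$, the same task on a chain $\dtmc$ needs
time $|\dtmc|^{n-o(1)}$ under the Strong Exponential Time Hypothesis, even for a
lazy random walk on a tree with one absorbing leaf. For an until operator with
propositional arguments, the problem is complete for promise $\BPP^{\NP}$.
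Finally, for sentences with boundedly many nested probability operators and
quantifier blocks, $\PSPACE$-hardness cannot be made robust to numerical error
unless the polynomial hierarchy collapses.
\end{abstract}

\section{Introduction}

Hansson and Jonsson~\cite{hj94} introduced \PCTL three decades ago, together with
an algorithm that checks it on a discrete-time Markov chain (DTMC) by linear
algebra. Requirements that relate several executions, known as
\emph{hyperproperties}~\cite{cs10}, lie outside this logic. \'Abrah\'am and
Bonakdarpour~\cite{ab18} proposed \HyperPCTL to capture them. Their algorithm
checks a formula with $n$ state quantifiers on the $n$-ary
\emph{self-composition} $\dtmc^n$ of the chain $\dtmc$. They proved that model
checking takes polynomial time for a fixed formula and is $\PSPACE$-hard in
general, and they asked for tighter bounds.

Their hardness proof encodes quantified Boolean formulas by alternating state
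quantifiers, and it contains no probability operator. It therefore says nothing
about the cost of the probabilistic part of the logic. Moreover, numerical and
statistical model checkers only approximate probabilities. A lower bound applies
to such tools only if it survives a small error.

Consider the following example. A service runs on $n$ independent replicas, all
started in the same state, and the proposition $a$ marks the states in which a
replica is down. The sentence
\begin{equation}\label{eq:meet}
\psi^n_{\mathsf{meet}} \;=\; \exists\sigma_1\ldots\exists\sigma_n.\;
\bigwedge_{i=1}^n \mathit{init}_{\sigma_i}\;\wedge\;
\pr\Big(\F\bigwedge_{i=1}^n a_{\sigma_i}\Big)>\frac12
\end{equation}
says that a total outage is likely to occur. It has no quantifier alternation and
no nested probability operator, and it carries no information except for the
number $n$. At any given time, the probability of an outage is the $n$-th power
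of a number that is read off a single replica. One might therefore hope to
approximate the probability in~\eqref{eq:meet} without the self-composition.

In this paper, we show that this hope fails under standard assumptions, and we
find the exact complexity of the problem. All errors are additive, and $\AM$ and
$\BPP$ denote classes of promise problems.
\begin{itemize}
\item Deciding whether the probability in~\eqref{eq:meet} is at least $0.99$ or at
most $0.01$ is $\AM$-hard, even if all transition probabilities are multiples of
$1/16$ (Theorem~\ref{thm:am}).
\item For fixed $n\geq2$, the Strong Exponential Time Hypothesis (SETH) excludes
time $O(|\dtmc|^{n-\delta})$ for this task, for every $\delta>0$
(Theorem~\ref{thm:seth}). So the exponent in the polynomial bound of~\cite{ab18}
cannot drop below that of the self-composition, even for a crude approximation.
\item The $\AM$ lower bound is optimal. For every chain and every propositional
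target, approximating the probability of reaching the target up to an
inverse-polynomial error is in $\AM$. For until formulas with propositional
arguments, the problem is $\BPP^{\NP}$-complete (Theorem~\ref{thm:complete}).
\item If probability operators and quantifier blocks are nested to a fixed depth
$\rho$, then instances whose answer is robust to inverse-polynomial errors can be
decided in $\BPP^{\Sigma^p_\rho}$ (Theorem~\ref{thm:robust}). Without robustness,
depth two is already $\PSPACE$-hard.
\end{itemize}

The first two results use neither a complicated formula, nor periodicity, nor tiny
transition probabilities. The hardness comes from time scales alone. Each scale
tests one linear inequality, and a single violated inequality delays the first
simultaneous visit by a large factor. For the upper bounds, we show that
exponentially long independent executions can be replaced by pseudorandom ones
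with short descriptions, whose state at any given time is computable in
polynomial time.

\paragraph{Organization}
Section~\ref{sec:prelim} recalls \HyperPCTL and defines the approximation
problems. Section~\ref{sec:lower} constructs the hard chains.
Section~\ref{sec:upper} gives the algorithms and the completeness results. We
review related work in Section~\ref{sec:related} and conclude in
Section~\ref{sec:concl}.

\section{HyperPCTL and Its Approximation}
\label{sec:prelim}

\subsection{Syntax and Semantics}

\begin{definition}
A \emph{DTMC} $\dtmc=(S,\tpm,\AP,L)$ consists of a finite set $S$ of states, a
stochastic matrix $\tpm$ on $S$, a set $\AP$ of atomic propositions, and a
labeling $L:S\to2^{\AP}$. Its \emph{self-composition} $\dtmc^n$ has state set $S^n$
and moves from $s$ to $s'$ with probability $\prod_i\tpm(s_i,s_i')$. The indexed
proposition $a_i$ holds in $s$ if $a\in L(s_i)$.\qed
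\end{definition}

A chain is given by listing its labels and its nonzero transition probabilities,
which are rationals in binary. The length of this list is $|\dtmc|$. We call the
$n$ components of a path of $\dtmc^n$ \emph{walkers}.

The state formulas $\psi$, probability expressions $p$, and path formulas
$\varphi$ of \HyperPCTL~\cite{ab18} are
\[
\begin{array}{lcl}
\psi &::=& \forall\sigma.\psi \mid \exists\sigma.\psi \mid \tru \mid a_\sigma \mid
\psi\wedge\psi \mid \neg\psi \mid p\sim p\\
p &::=& \pr(\varphi)\mid c\mid p+p\mid p-p\mid p\cdot p\\
\varphi &::=& \bigcirc\psi \mid \psi\U\psi \mid \psi\Ub{[k_1,k_2]}\psi ,
\end{array}
\]
where $c$ is rational, $\sim$ is a comparison, and $k_1\leq k_2$ are written in
binary. We name the quantified variables $\sigma_1,\ldots,\sigma_n$ and evaluate
formulas in $\dtmc^n$. A quantifier for $\sigma_i$ varies the $i$-th component of
the current state, $a_{\sigma_i}$ means $a_i$, and $\pr(\varphi)$ is the
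probability of $\varphi$ from the current state. A path satisfies
$\psi_1\Ub{[k_1,k_2]}\psi_2$ if $\psi_2$ holds at some position in $[k_1,k_2]$ and
$\psi_1$ holds at all earlier positions. The unbounded until allows any position.
We write $\F\psi$ for $\tru\U\psi$, and we treat $\bigcirc\psi$ as
$\tru\Ub{[1,1]}\psi$. A formula is \emph{propositional} if it is a Boolean
combination of indexed propositions.

Walkers \emph{meet} if at some time all of them are in states labeled $a$. These
states may differ. We write $\meet_n(\dtmc,s)$ for the probability that $n$
walkers started in $s$ meet. If $s$ is the only state labeled $\mathit{init}$,
this is the probability in~\eqref{eq:meet}.

\subsection{Approximation Problems}

\begin{definition}
An instance of \GapUntil consists of a DTMC $\dtmc$, a tuple $s\in S^n$, a formula
$\varphi$ of the form $\psi_1\U\psi_2$ or $\psi_1\Ub{[k_1,k_2]}\psi_2$ with
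propositional $\psi_1,\psi_2$, a rational $c$, and a positive integer $g$ in
unary. It is a yes-instance if $\pr(\varphi)\geq c+1/g$ at $s$, and a no-instance
if $\pr(\varphi)\leq c-1/g$ at $s$. \GapReach is the special case
$\psi_1=\tru$.\qed
\end{definition}

A promise problem is in $\AM$~\cite{bm88} if there is a polynomial-time predicate
$R$ such that $\Pr_r[\exists w.\,R(x,r,w)]$ is at least $2/3$ for yes-instances
$x$ and at most $1/3$ for no-instances. Here Arthur's uniform coins $r$ and
Merlin's reply $w$ have polynomial length. Repetition reduces the error to any
positive constant, and $\AM$ contains $\NP$. Hardness always refers to
polynomial-time many-one reductions that respect the promise.

SETH~\cite{ip01} states that for every $\delta>0$ there is a $k$ such that $k$-SAT
on $q$ variables cannot be solved in time $O(2^{(1-\delta)q})$. If SETH is assumed
for randomized algorithms, then our consequence of it covers them as well.

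\section{Hard Instances of the Meeting Problem}
\label{sec:lower}

We now construct chains in which walkers are likely to meet exactly if a system
of linear inequalities has a solution.

\subsection{Walks on Weighted Trees}

A \emph{weighted tree} is a finite tree of maximum degree at most three, with an
integer \emph{height} $h(x)$ for each vertex $x$, such that adjacent heights differ
by at most one. The \emph{weight} of $x$ is $w(x)=2^{h(x)}$. The walk on the tree
moves from $x$ to an adjacent vertex $y$ with probability
\[
\tpm(x,y)=\tfrac18\min\{1,\,w(y)/w(x)\}\in\{\tfrac18,\tfrac1{16}\},
\]
and otherwise stays in $x$. It is lazy, that is, $\tpm(x,x)\geq1/2$. It is also
reversible, since $w(x)\tpm(x,y)=\min\{w(x),w(y)\}/8$ for adjacent $x,y$.

Independent walks on $n$ weighted trees form an irreducible chain on tuples. It is
reversible for the weight $w(x_1,\ldots,x_n)=\prod_i w(x_i)$. A \emph{route} is a
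sequence of tuples in which each step moves exactly one walker along one edge.

\begin{lemma}\label{lem:estimates}
Consider $n$ weighted trees, each with at most $B$ vertices and with all weights
at most $H$. Start one walker in each tree at a vertex of weight $H$. Let $u>0$.
\begin{enumerate}
\item[(i)] The probability of visiting a tuple of weight at most $u$ by time $T$ is
at most $(T+1)B^nu/H^n$.
\item[(ii)] If a route joins the starting tuple to a tuple $x$, and all tuples on
it have weight at least $u$, then the expected time to reach $x$ is at most
$2^{n+2}B^{2n}H^n/u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q$ be the transition matrix on tuples and let $f$ be the starting tuple.
Reversibility gives $H^nQ^t(f,y)=w(y)Q^t(y,f)\leq w(y)$ for all $t$ and $y$. Summing
over $t\leq T$ and over the at most $B^n$ tuples of weight at most $u$ proves~(i).

For (ii), give the pair $y,z$ the conductance $w(y)Q(y,z)$. By the commute time
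identity~\cite{crrst89,lp17}, the expected time to go from $f$ to $x$ and back is
the total weight $\sum_y w(y)$ times the effective resistance between $f$ and $x$.
The total weight is at most $B^nH^n$. By laziness, each step of the route has
conductance at least $(u/8)\,2^{-(n-1)}$. After removing loops, the route has at
most $B^n$ steps. The effective resistance is at most the resistance of this
route, which is at most $2^{n+2}B^n/u$.\qed
\end{proof}

\subsection{Combs}

Fix positive integers $n,d,D,N,\lambda$ and a vector $b\in\{-D,\ldots,D\}^d$. For
a nonempty set $V\subseteq\{-D,\ldots,D\}^d$ of at most $N$ vectors, we define a
chain $\comb(V)$. The construction uses an even integer $k$, chosen below. We put
$K=2^k$ and call $\lev(x)=h(x)/k$ the \emph{level} of $x$, so that
$w(x)=K^{\lev(x)}$. Let $\ell=4D(d+1)$.

Each $v\in V$ has a \emph{tooth}. This is a path through the marked vertices
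\[
y_0(v),\;y_1(v),\;z_1(v),\;y_2(v),\;z_2(v),\;\ldots,\;y_d(v),\;z_d(v),\;y_{d+1}(v)
\]
in this order. The \emph{tip} $y_0(v)$ has level $0$, and the \emph{foot}
$y_{d+1}(v)$ has level $\ell$. For $1\leq j\leq d$, the \emph{rest point} $y_j(v)$
and the \emph{gate} $z_j(v)$ have levels
\[
\lev(y_j(v))=4Dj+2v(j),\qquad
\lev(z_j(v))=\lev(y_j(v))-\big(4Djn+2b(j)\big).
\]
Consecutive marked vertices are joined by a path on which the height changes
monotonically by one per edge, or by one edge if their heights agree.

The feet of all teeth are joined in a path, and the first foot is the \emph{root}.
From the root, one more path descends to a vertex of level $\ell-n\ell-1$, the
\emph{trap}. This completes a weighted tree. The chain $\comb(V)$ is the walk on
this tree, modified so that the trap is absorbing. Exactly the tips are labeled
$a$.

Two properties follow from the definition of the levels.
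\begin{itemize}
\item[(P1)] On each tooth, the levels of $y_0,y_1,\ldots,y_{d+1}$ are nondecreasing,
and $z_j$ is lower than $y_j$.
\item[(P2)] Let $v_1,\ldots,v_n$ be vectors and $1\leq j\leq d$. If one walker $i$ is
at $z_j(v_i)$ and every other walker $i'$ is at $y_j(v_{i'})$, then their levels sum
to $2\big(\sum_{i'=1}^n v_{i'}(j)-b(j)\big)$.
\end{itemize}

All levels lie in $[-n\ell,\ell]$, so each connecting path has at most $2n\ell k$
edges. Hence a comb has at most $B=2N(2d+3)n\ell k$ states. We let $k$ be the least
positive even integer with
\begin{equation}\label{eq:k}
(4B)^{2n}/\sqrt K\leq2^{-\lambda}.
\end{equation}
Since $B$ is linear in $k$, we have $k=O(\lambda+n\log(2NnDd))$. Thus $\comb(V)$ is
constructed in time $N\cdot\mathsf{poly}(n,d,D,\lambda,\log N)$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=1.2,yscale=0.15,font=\scriptsize]
\draw[thick] (0,0)--(1,4)--(2,-6)--(3,8)--(4.4,8)--(5.4,-4)--(6.4,6)--(7.4,0);
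\draw[dashed] (3,8)--(3.7,-9);
\node[left] at (0,0) {tip: $0$};
\node[above] at (1,4) {$y_1(0)$: $4$};
\node[below] at (2,-6) {$z_1(0)$: $-6$};
\node[above] at (3.7,8) {feet: $8$};
\node[below] at (5.4,-4) {$z_1(1)$: $-4$};
\node[above] at (6.4,6) {$y_1(1)$: $6$};
\node[right] at (7.4,0) {tip: $0$};
\node[below] at (3.7,-9) {trap: $-9$};
\end{tikzpicture}
\caption{The levels in $\comb(\{0,1\})$ for $n=2$ and $d=D=b=1$.}
\label{fig:comb}
\end{figure}

\paragraph{Example}
In Fig.~\ref{fig:comb}, two walkers can travel between the feet and the two
different tips while the sum of their levels stays nonnegative. One of them waits
at level $6$ while the other crosses the gate at level $-6$. To bring both walkers
to the left tip, the sum must drop to $-6+4=-2$ or lower. This reflects that
$0+1\geq b$, whereas $0+0<b$.

\begin{lemma}\label{lem:comb}
Start $n$ independent walkers at the roots of $\comb(V_1),\ldots,\comb(V_n)$. If
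there are $v_i\in V_i$ with $v_1+\cdots+v_n\geq b$ in every coordinate, then the
walkers meet with probability at least $1-2^{-\lambda}$. Otherwise, they meet with
probability at most $2^{-\lambda}$.
\end{lemma}

\begin{proof}
We work with the reversible walks, in which the traps are not absorbing. Let $\mu$
be the first time at which all walkers are at tips, and let $\tau$ be the first
time at which some walker is at its trap. The probability in the lemma is
$\Pr[\mu<\tau]$. The roots have the maximal weight $H=K^\ell$. Put $\Theta=H^n$.

A trap has weight $H/(K\Theta)$, which is the least weight on its path from the
root. We apply Lemma~\ref{lem:estimates} to single walkers and obtain, for
$T\geq1$,
\begin{equation}\label{eq:trap}
\Pr[\tau\leq T]\leq\frac{2nBT}{K\Theta},\qquad
\mathbb{E}[\tau]\leq8B^2K\Theta .
\end{equation}

Suppose that $v_1+\cdots+v_n\geq b$. We describe a route from the tips of
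$v_1,\ldots,v_n$ to the roots. First, move each walker to its rest point $y_1$.
Then, for $j=1,\ldots,d$, move the walkers one after another from $y_j$ through
$z_j$ to $y_{j+1}$. Finally, move them along the feet to the roots. In the first
and the final phase, all levels are nonnegative. In phase $j$, by (P1), the moving
walker is at least as high as its gate $z_j$, and every other walker is at least
as high as its rest point $y_j$. By (P2), the sum of the levels is nonnegative. So
all tuples on the route have weight at least $1$, and
Lemma~\ref{lem:estimates}(ii) gives $\mathbb{E}[\mu]\leq2^{n+2}B^{2n}\Theta$. For
$T=\sqrt K\,\Theta$, Markov's inequality, \eqref{eq:trap}, and~\eqref{eq:k} yield
\[
\Pr[\mu\geq\tau]\leq\Pr[\mu>T]+\Pr[\tau\leq T]
\leq\frac{2^{n+2}B^{2n}+2nB}{\sqrt K}\leq2^{-\lambda}.
\]

Now suppose that no choice of vectors has sum at least $b$. Consider any path of
the $n$ walkers from the roots to the tips of some $v_1,\ldots,v_n$; several
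walkers may move in the same step. Choose $j$ with $\sum_iv_i(j)\leq b(j)-1$. Let
$I_i$ be the part of the tooth of $v_i$ from the tip up to and including
$z_j(v_i)$. The path starts outside $I_1\times\cdots\times I_n$ and ends inside.
When it first enters this set, some walker $i$ has just entered $I_i$, and so it is
at $z_j(v_i)$. By (P1), every other walker $i'$ is at most as high as
$y_j(v_{i'})$. By (P2), the current tuple has weight at most $K^{-2}$.

Hence a tuple of weight at most $K^{-2}$ is visited by time $\mu$. For
$T=K^{3/2}\Theta$, Lemma~\ref{lem:estimates}(i), \eqref{eq:trap}, and~\eqref{eq:k}
yield
\[
\Pr[\mu<\tau]\leq\Pr[\mu\leq T]+\Pr[\tau>T]
\leq\frac{2B^n+8B^2}{\sqrt K}\leq2^{-\lambda},
\]
as claimed.\qed
\end{proof}

\subsection{A Fixed Number of Quantifiers}

\begin{theorem}\label{thm:seth}
Assume SETH, and fix $n\geq2$ and $\delta>0$. No algorithm distinguishes
$\meet_n(\dtmc,s)\geq0.99$ from $\meet_n(\dtmc,s)\leq0.01$ in time
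$O(|\dtmc|^{n-\delta})$. This holds even if $\dtmc$ is a lazy walk on a tree of
maximum degree at most three with one absorbing leaf, and all transition
probabilities are multiples of $1/16$. In particular, the fixed sentence
$\psi^n_{\mathsf{meet}}$ cannot be checked in this time.
\end{theorem}

\begin{proof}
We may assume $\delta\leq1$. Given a CNF with $q\geq n$ variables and $m$ clauses,
split the variables into $n$ blocks of size at most $\lceil q/n\rceil$. For each
block $i$ and each assignment to it, form a vector in $\{0,1\}^{m+n}$. Its $j$-th
entry, for $j\leq m$, is $1$ iff the assignment makes a literal of clause $j$ true.
Among its last $n$ entries, only the $i$-th is $1$. Let $V$ be the set of these
vectors, and let $b$ be the all-ones vector.

A sum of $n$ vectors from $V$ is at least $b$ iff it takes one vector from each
block and the corresponding assignments together satisfy the CNF. Let
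$\dtmc=\comb(V)$ with $D=1$, $N=|V|$, and $\lambda=7$, and let $s$ be its root. By
Lemma~\ref{lem:comb} with $V_1=\cdots=V_n=V$, the value $\meet_n(\dtmc,s)$ is at
least $0.99$ if the CNF is satisfiable, and at most $0.01$ otherwise. The chain is
built in time $2^{q/n}\mathsf{poly}(q,m)$. An algorithm as in the statement would
therefore decide satisfiability in time $2^{(1-\delta/n)q}\mathsf{poly}(q,m)$,
contradicting SETH.\qed
\end{proof}

With $n=q$, the same reduction shows that the problem is $\NP$-hard on a single
comb when $n$ is part of the input.

\subsection{An Unbounded Number of Quantifiers}

To pass from $\NP$ to $\AM$, we need Arthur's coins. Since all walkers start in the
same state, we cannot give each coin its own walker. Instead, we read the coins
off the parities of the numbers of walkers that enter different combs.

\begin{theorem}\label{thm:am}
Given $\dtmc$, $s$, and $n$ in unary, it is $\AM$-hard to distinguish
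$\meet_n(\dtmc,s)\geq0.99$ from $\meet_n(\dtmc,s)\leq0.01$. This holds even if all
transition probabilities are multiples of $1/16$.
\end{theorem}

\begin{proof}
Let $\lambda=9$. By error reduction and the Cook--Levin theorem, an instance of a
problem in $\AM$ can be turned into a 3-CNF $F$ with $q$ variables, of which the
first $m$ are Arthur's coins, with the following property. The fraction $\alpha$
of strings $r\in\{0,1\}^m$ that extend to a satisfying assignment is at least
$1-2^{-\lambda}$ for yes-instances, and at most $2^{-\lambda}$ for no-instances. By
adding unused coins, we make $m$ a power of two.

Consider the following constraints on nonnegative integers $X_1,\ldots,X_q$,
$Y_1,\ldots,Y_m$, and $C_1,\ldots,C_m$:
\begin{itemize}
\item $X_i\leq1$ for all $i\leq q$;
\item for each clause of $F$, the sum of its literals is at least $1$, where a
literal is read as $X_i$ or $1-X_i$;
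\item $C_j=2Y_j+X_j$ for all $j\leq m$.
\end{itemize}
Write them as $Az\geq b$, where $z=(X,Y,C)$. All entries of $A$ and $b$ have
absolute value at most $D=3$. Let $V_0$ consist of the zero vector and the columns
of $A$ that belong to the $X_i$ and the $Y_j$. For $1\leq j\leq m$, let $V_j$
contain only the column of $C_j$. Put $N=q+m+1$ and $n=50q(q+\lambda)$.

The chain $\dtmc$ starts at the top $s$ of a complete binary tree with $2m$ leaves,
and it moves to each child with probability $1/2$. The leaves are the roots of
$\comb(V_1),\ldots,\comb(V_m)$ and of $m$ copies of $\comb(V_0)$. This chain is
built in polynomial time.

All $n$ walkers arrive at roots in the same step. Let $c_j$ be the number of
walkers that arrive in a copy of $\comb(V_j)$, for $0\leq j\leq m$, and let
$r=(c_1,\ldots,c_m)\bmod2$. Call this outcome \emph{feasible} if each walker can
choose a vector of its comb so that the sum is at least $b$. By
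Lemma~\ref{lem:comb}, $\meet_n(\dtmc,s)$ is within $2^{-\lambda}$ of the
probability of a feasible outcome.

Every sum of chosen vectors has the form $Az$, where $z$ is a nonnegative integer
vector with $C_j=c_j$ for all $j$. So if the outcome is feasible, then $r$ extends
to a satisfying assignment. Conversely, suppose that $r$ extends to a satisfying
assignment $X$ and that $c_0\geq2n/5$. Put $Y_j=\lfloor c_j/2\rfloor$. Then
\[
\sum_iX_i+\sum_jY_j\;\leq\;q+\frac{n-c_0}2\;\leq\;\frac n{10}+\frac{3n}{10}\;\leq\;c_0 .
\]
Hence the walkers in the copies of $\comb(V_0)$ can supply the required columns,
and the remaining ones choose the zero vector. The outcome is feasible.

By Hoeffding's inequality, $\Pr[c_0<2n/5]\leq e^{-n/50}\leq2^{-\lambda}$. For each
nonempty $I\subseteq\{1,\ldots,m\}$, independence of the walkers gives
\[
\mathbb{E}\big[(-1)^{\sum_{j\in I}c_j}\big]=(1-|I|/m)^n\in[0,e^{-n/m}].
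\]
By Fourier inversion, each value of $r$ has probability within $e^{-n/m}$ of
$2^{-m}$. So the probability that $r$ extends to a satisfying assignment is within
$2^me^{-n/m}\leq2^{-\lambda}$ of $\alpha$. Altogether,
$|\meet_n(\dtmc,s)-\alpha|\leq3\cdot2^{-\lambda}$. Since $4\cdot2^{-\lambda}<0.01$,
the theorem follows.\qed
\end{proof}

\section{Approximate HyperPCTL Model Checking}
\label{sec:upper}

In this section, $\dtmc$ is an arbitrary DTMC. Our algorithms never construct
$\dtmc^n$. They estimate a probability as follows.
\begin{enumerate}
\item Cut all paths at a horizon $T$ that has polynomially many bits.
\item Generate each walker by bisection of the time interval, so that its state at
any one time depends on few random bits.
\item Replace the random bits by pseudorandom bits with a short seed.
\item Draw several seeds. For each of them, let Merlin or an oracle find the time
at which the path formula is decided.
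\end{enumerate}

\subsection{The Horizon}

A chain with exponentially many states can need doubly exponential time to reach a
target. Independence rules this out.

\begin{lemma}\label{lem:horizon}
One can compute, in time $\mathsf{poly}(|\dtmc|,n,\lambda)$, an integer $T$ with the
following property. For every starting state in $S^n$ and every
$Z\subseteq S^n$, the time $\tau_Z$ of the first visit to $Z$ satisfies
$\Pr[T<\tau_Z<\infty]\leq2^{-\lambda}$.
\end{lemma}

\begin{proof}
Let $p_{\min}$ be the least positive entry of $\tpm$, and let
$\gamma=p_{\min}^{|S|^3}$. Call a state \emph{recurrent} if it lies in a bottom
strongly connected component of $\dtmc$. We claim that for recurrent $x$ and all
$y$ and $t$, the $t$-step probability $\tpm^t(x,y)$ is either $0$ or at least
$\gamma$.

This is clear for $t\leq|S|^3$, so let $t>|S|^3$ and $\tpm^t(x,y)>0$. Let $p$ be
the period of the component of $x$. The restriction of $\tpm^p$ to a cyclic class
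is primitive. By Wielandt's theorem~\cite{w50}, all powers of a primitive
$m\times m$ matrix with exponent at least $(m-1)^2+1$ are positive. So for
$t_0=p|S|^2\leq|S|^3$, we have $\tpm^{t_0}(y',y)\geq\gamma$ for every $y'$ in the
cyclic class of $y$. Since $p$ divides $t_0$, a walker from $x$ is surely in this
class at time $t-t_0$. The claim follows.

Call a tuple \emph{final} if it lies in $Z$ or cannot reach $Z$. From any tuple,
all walkers are in recurrent states after $|S|$ steps with probability at least
$\gamma^n$. If the resulting tuple $x$ is not final, then it reaches some $y\in Z$
by a path of some length $t\leq|S|^n$. By the claim, the probability of being in
$y$ after $t$ steps is $\prod_i\tpm^t(x_i,y_i)\geq\gamma^n$. Thus, from any tuple, a
final tuple is visited within $|S|+|S|^n$ steps with probability at least
$\gamma^{2n}$.

Put $T=\lambda\lceil\gamma^{-2n}\rceil(|S|+|S|^n)$. A path with $T<\tau_Z<\infty$
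visits no final tuple by time $T$, which has probability at most
$e^{-\lambda}$.\qed
\end{proof}

\subsection{Short Descriptions of Long Executions}

\begin{lemma}\label{lem:bisect}
Let $T=2^h$ and $\beta\geq1$. From a state $x\in S$ and a uniformly random string
of $T\beta$ bits, one can define states $X_0,\ldots,X_T$ such that:
\begin{enumerate}
\item[(i)] their joint distribution is within total variation distance
$6T^2|S|2^{-\beta}$ of that of the first $T+1$ states of a path from $x$;
\item[(ii)] each $X_t$ is computable in time $\mathsf{poly}(|\dtmc|,h,\beta)$ from at
most $(h+1)\beta$ of the bits, whose positions depend only on $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q_j=\tpm^{2^j}$. By the Markov property, the following process has exactly the
right distribution. Put $X_0=x$ and draw $X_T$ from $Q_h(x,\cdot)$. Then go through
the dyadic intervals in order of decreasing length. If an interval of length
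$2^{j+1}$ has the states $y$ and $z$ at its ends, draw the state $u$ at its midpoint
with probability proportional to $Q_j(y,u)Q_j(u,z)$. There are $T$ draws, one for
each time $t\geq1$.

We imitate this process with finite precision. Compute matrices $\tilde Q_j$ by
repeated squaring, rounding all entries down to multiples of $2^{-\beta}$ at the
start and after each squaring. Then $0\leq\tilde Q_j\leq Q_j$ entrywise. If the row
sums of $\tilde Q_j$ are at least $1-\eta_j$, then those of $\tilde Q_{j+1}$ are at
least $1-2\eta_j-|S|2^{-\beta}$. So for $j\leq h$, all row sums are at least
$1-\eta$, where $\eta=2T|S|2^{-\beta}$.

Make each draw with probability proportional to the weights given by $\tilde Q_j$
in place of $Q_j$, and pick a fixed state if they all vanish. Use a separate block
of $\beta$ bits for each draw. This discretization changes the distribution of the
draw by at most $|S|2^{-\beta}\leq\eta$. To compute $X_t$, we only need the draw for
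$T$ and the draws on the binary search for $t$. This proves~(ii).

For (i), consider one midpoint with ends $y,z$. The exact weights sum to
$W=Q_{j+1}(y,z)$. The rounded weights are no larger, and they sum to
$\tilde W=\tilde Q_j^2(y,z)$. Hence the two normalized distributions are at
distance at most $(W-\tilde W)/W$. In the exact process, given $y$, the right end
is $z$ with probability $W$. So the expected distance is at most
\[
\sum_z\big(Q_{j+1}(y,z)-\tilde Q_j^2(y,z)\big)\leq2\eta .
\]
In the same way, the distance for the draw of $X_T$ is at most $\eta$. Now couple
the two processes optimally, draw by draw. Any given draw is the first disagreement
with probability at most $3\eta$. The total distance is at most $3\eta T$.\qed
\end{proof}

In the next lemma, we use sets of tuples as arguments of until operators. A finite
sequence satisfies such a formula if it contains a witnessing position.

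\begin{lemma}\label{lem:generator}
Given $\dtmc$, numbers $n$ and $\lambda$ in unary, and $k_{\max}$ in binary, one can
compute in polynomial time an integer $T$ and a Boolean circuit $\Gamma$ with the
following property. The circuit maps $s\in S^n$, a \emph{seed} $\omega$, and a time
$t\leq T$ to a tuple $\Gamma(s,\omega,t)\in S^n$. Let $Z_1,Z_2\subseteq S^n$ be
arbitrary, and let $\varphi$ be $Z_1\U Z_2$, or $Z_1\Ub{[k_1,k_2]}Z_2$ with
$k_2\leq k_{\max}$. Then, for every $s$, the fraction of seeds $\omega$ for which
\[
\Gamma(s,\omega,0),\ldots,\Gamma(s,\omega,T)
\]
satisfies $\varphi$ is within $2^{-\lambda}$ of the probability of $\varphi$ at $s$.
\end{lemma}

\begin{proof}
Let $T=2^h$ be at least $k_{\max}$ and at least the bound of
Lemma~\ref{lem:horizon} for $\lambda+2$. An unbounded until is decided at the first
visit to $Z_2\cup(S^n\setminus Z_1)$, and it fails if there is no such visit. So
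cutting the paths at $T$ changes the probability of $\varphi$ by at most
$2^{-\lambda-2}$.

Apply Lemma~\ref{lem:bisect} to each walker with its own bits, and choose a
polynomially bounded $\beta$ with $6nT^2|S|2^{-\beta}\leq2^{-\lambda-2}$. We obtain
tuples $X_0,\ldots,X_T$, at the cost of a further error $2^{-\lambda-2}$. Each $X_t$
is a function of at most $n(h+1)\beta$ of the $nT\beta$ bits. Hence, for any sets
$E_t\subseteq S^n$, the event ``$X_t\in E_t$ for some $t\leq T$'' is expressed by a
DNF in these bits with at most $m=(T+1)2^{n(h+1)\beta}$ terms.

Let $\mathit{Good}_t$ be $Z_2$ if $\varphi$ allows position $t$, and empty otherwise.
Let $\mathit{Stop}_t=\mathit{Good}_t\cup(S^n\setminus Z_1)$. A sequence satisfies
$\varphi$ iff there is a least $t$ with $X_t\in\mathit{Stop}_t$, and
$X_t\in\mathit{Good}_t$ for this $t$. Let $A_t$ be the event that
$X_{t'}\in\mathit{Stop}_{t'}$ for some $t'<t$. Under any distribution of the bits,
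the sequence satisfies $\varphi$ with probability
\begin{equation}\label{eq:telescope}
\sum_{t=0}^T\Big(\Pr[A_t\text{ or }X_t\in\mathit{Good}_t]-\Pr[A_t]\Big).
\end{equation}
Each of these $2(T+1)$ events is a DNF with at most $m$ terms.

A distribution of bits is \emph{$\kappa$-wise independent} if every set of at most
$\kappa$ of the bits is uniformly distributed. Bazzi's theorem~\cite{b09} states
that under such a distribution, the probability of a DNF with $m$ terms is within
$O(m^{2.2}\,2^{-\sqrt\kappa/10})$ of its probability under the uniform
distribution. So for some $\kappa=O((\log m+\lambda)^2)$, which is polynomial,
passing to $\kappa$-wise independent bits changes~\eqref{eq:telescope} by at most
$2^{-\lambda-2}$.

We generate these bits in the standard way. Take the least $i$ such that the field
$\mathbb{F}_2[x]/(x^{2\cdot3^i}+x^{3^i}+1)$ has at least $nT\beta$ elements. The seed
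$\omega$ is a polynomial of degree less than $\kappa$ over this field. The $j$-th bit
is the first coordinate of the value of $\omega$ at the $j$-th field element. The
seed has polynomial length, and each bit is computable in polynomial time. By
Lemma~\ref{lem:bisect}(ii), so is $\Gamma(s,\omega,t)=X_t$. The three errors sum to
less than $2^{-\lambda}$.\qed
\end{proof}

\subsection{One Probability Operator}

\begin{theorem}\label{thm:complete}
\GapReach is $\AM$-complete, and \GapUntil is $\BPP^{\NP}$-complete.
\end{theorem}

\begin{proof}
\emph{Membership.} Apply Lemma~\ref{lem:generator} with $2^{-\lambda}\leq1/(2g)$, and
call a seed \emph{good} if its sequence satisfies $\varphi$. Draw $J=4g^2$ seeds. By
Hoeffding's inequality, with probability at least $1-2e^{-2}>2/3$, the number of good
ones is larger than $cJ$ for a yes-instance and smaller than $cJ$ for a no-instance.

For \GapReach, Merlin certifies that a seed is good by naming an allowed time $t$
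such that $\Gamma(s,\omega,t)$ satisfies $\psi_2$. Arthur accepts if he receives at
least $cJ$ such certificates. For \GapUntil, binary search with an $\NP$ oracle finds
the least $t$ with $\Gamma(s,\omega,t)\in\mathit{Stop}_t$, if there is one. This
decides whether $\omega$ is good.

\emph{Hardness.} For \GapReach, this is Theorem~\ref{thm:am}. For \GapUntil, fix a
bounded-error polynomial-time machine with a SAT oracle, and an input. We may assume
that the machine uses $m$ coins $r$ and asks exactly $e$ queries. By the Cook--Levin
theorem, we can construct a Boolean formula $F(r,w)$, with $w\in\{0,1\}^q$, that
expresses the following. The first $e$ bits of $w$ are claimed oracle answers, where
$0$ means satisfiable. The other bits describe the computation with these answers,
together with a satisfying assignment for each query that is claimed to be
satisfiable. The last bit $w_q$ is $1$ iff this computation accepts.

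For every $r$, the correct answers give a solution $w$. In any solution with a wrong
answer, the first wrong answer is a $1$ in place of a $0$. So the lexicographically
least solution has the correct answers, and its last bit is the output of the
machine. This argument is due to Krentel~\cite{k88}.

We use $m+q$ walkers. Each begins in its own state labeled $\mathit{start}$, which it
leaves for good in the first step. Each of the first $m$ walkers moves to one of two
differently labeled absorbing states, with equal probability. These walkers define
$r$. Let $p_1,\ldots,p_q$ be the first $q$ primes, and let $\Pi\geq2^q$ be their
product. Walker $m+i$ enters a deterministic cycle of $p_i$ differently labeled
states, so that at time $t+1$ it displays $t\bmod p_i$.

By the Chinese remainder theorem, $t\bmod\Pi$ is obtained by adding $q$ precomputed
numbers below $\Pi$, selected by the residues, and subtracting one of
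$0,\Pi,\ldots,(q-1)\Pi$. Iterated addition and comparison have circuits of
logarithmic depth and bounded fan-in. Hence we can construct propositional formulas
of polynomial size for the string $w(t)$ of the $q$ lowest bits of $t\bmod\Pi$, most
significant bit first. For $t=0,\ldots,2^q-1$, this string runs through $\{0,1\}^q$
in lexicographic order. Therefore
\[
\big(\mathit{start}_1\vee\neg F(r,w(t))\big)\;\U\;
\big(\neg\mathit{start}_1\wedge F(r,w(t))\wedge w(t)_q\big)
\]
holds iff the machine accepts with coins $r$. Taking $c=1/2$ and $g=6$ completes the
reduction.\qed
\end{proof}

\subsection{Nested Formulas}

The algorithm of~\cite{ab18} works from the inside out. It assigns a subset of $S^n$
to each occurrence of a state formula, and a function on $S^n$ to each occurrence of
a probability expression. We now allow it to compute probabilities inexactly.

\begin{definition}
An \emph{$\varepsilon$-evaluation} of a sentence $\psi$ on $\dtmc$ is such an
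assignment in which all operators except $\pr$ are applied exactly. The value of an
occurrence of $\pr(\varphi)$ at a tuple may be any number within $\varepsilon$ of the
probability of $\varphi$ at that tuple. Here the arguments of $\varphi$ are
interpreted by the sets that this same evaluation assigns to them. The pair
$(\dtmc,\psi)$ is \emph{$\varepsilon$-robust} if every $\varepsilon$-evaluation assigns
to $\psi$ the same set as the exact one.\qed
\end{definition}

The \emph{rank} of a formula is the largest total number of probability operators and
quantifier blocks on a branch of its syntax tree. A block is a maximal sequence of
adjacent quantifiers of the same kind. For example, $\psi^n_{\mathsf{meet}}$ has rank
two, and it is $\frac13$-robust on the chains of Theorems~\ref{thm:seth}
and~\ref{thm:am}, with only $s$ labeled $\mathit{init}$.

\begin{theorem}\label{thm:robust}
Fix $\rho\geq1$. Given $\dtmc$, a sentence $\psi$ of rank at most $\rho$, and $g$ in
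unary such that $(\dtmc,\psi)$ is $(1/g)$-robust, one can decide $\dtmc\models\psi$ in
$\BPP^{\Sigma^p_\rho}$. Hence this problem is not $\PSPACE$-hard unless
$\PSPACE=\Sigma^p_{\rho+2}$.
\end{theorem}

\begin{proof}
Take $\Gamma$ from Lemma~\ref{lem:generator}, where $2^{-\lambda}\leq1/(2g)$ and
$k_{\max}\geq1$ is at least every step bound in $\psi$. For each occurrence of $\pr$,
draw an independent list of $J=\lceil2g^2\ln(6|\psi||S|^n)\rceil$ seeds. These lists
define an evaluation. The value of an occurrence of $\pr(\varphi)$ at $s$ is the
fraction of its seeds $\omega$ for which $\Gamma(s,\omega,\cdot)$ satisfies $\varphi$,
with respect to the sets already assigned to the arguments of $\varphi$.

These sets do not depend on the list of this occurrence, and
Lemma~\ref{lem:generator} holds for arbitrary sets. By Hoeffding's inequality, the
value at $s$ is off by more than $1/g$ with probability at most $2e^{-J/(2g^2)}$. By a
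union bound over all occurrences and tuples, we obtain a $(1/g)$-evaluation with
probability at least $2/3$. By robustness, it then suffices to test one tuple for
membership in the set assigned to $\psi$.

We show by induction on $j$ that, given the lists and a tuple, the value of a
subformula or expression of rank at most $j$ is computable in polynomial time with a
$\Sigma^p_j$ oracle. This is clear for $j=0$. A quantifier block over a formula of
rank less than $j$ takes one $\Sigma^p_j$ query. For a probability operator whose
arguments have rank less than $j$, asking whether
$\Gamma(s,\omega,t)\in\mathit{Stop}_t$ for some $t$ below a given bound is a
$\Sigma^p_j$ query. So binary search evaluates the path formula for each of the $J$
seeds. Boolean connectives, arithmetic, and comparisons take polynomial time. This
proves the first claim. The second follows from
$\BPP^{\Sigma^p_\rho}\subseteq\Sigma^p_{\rho+2}$, the relativized form of~\cite{l83}.\qed
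\end{proof}

The level must grow with $\rho$ unless the hierarchy collapses. Indeed, the reduction
of~\cite{ab18}, restricted to $\rho$ blocks, yields robust instances and shows
$\Sigma^p_\rho$-hardness.

Robustness is also essential, by a standard argument. Given $n$ deterministic finite
automata, let walker $i$ run the $i$-th automaton on uniformly random letters and
display the last letter read, with a common dummy letter at the start. Let
$\mathit{agree}$ say that all walkers display the same letter, and let
$\mathit{accept}$ say that all are in accepting states. Then
$\pr(\mathit{agree}\U(\mathit{agree}\wedge\mathit{accept}))>0$ iff the automata
accept a common word, which is $\PSPACE$-hard to decide~\cite{k77}. Selecting the
initial states by one existential block gives a sentence of rank two.

\section{Related Work}
\label{sec:related}

\emph{Probabilistic hyperlogics.} \'Abrah\'am and Bonakdarpour~\cite{ab18} give the
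two bounds from which this paper starts. Later work adds nondeterminism, which makes
model checking undecidable in general~\cite{abbd20,dft20}. Gerlach et al.~\cite{g26}
identify tractable relational properties of Markov decision processes, and they show
that relational reachability is $\PSPACE$-hard in general. Statistical methods for
hyperproperties are developed by Wang et al.~\cite{wnbp21} and by Ahmadian and
Torfah~\cite{at26}. We know of no earlier complexity classification of additive
approximation in the self-composition of a DTMC.

\emph{Products of automata.} Kozen~\cite{k77} proves $\PSPACE$-hardness of automata
intersection. Stockmeyer and Meyer~\cite{sm73} encode assignments in time by cycles of
prime lengths. The hardness of \GapUntil combines their device with that of
Krentel~\cite{k88}. Prime cycles also give $\NP$-hardness of the meeting problem for
periodic chains with different starting states, but they are not available for lazy
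walks. The split of a CNF into blocks in Theorem~\ref{thm:seth} follows
Williams~\cite{w05} and P\u{a}tra\c{s}cu and Williams~\cite{pw10}. Other approximation
problems are known to be $\AM$-complete, for example the stochastic constraint
satisfaction problem of Drucker~\cite{d11}.

\emph{Energy landscapes.} It is classical that the time scales of a Metropolis walk
are governed by the barriers on its best paths; see Holley and Stroock~\cite{hs88}.
Lemma~\ref{lem:estimates} is an elementary instance of this principle. Our
contribution is the comb, in which the barriers of independent walkers jointly test a
system of inequalities.

\emph{Pseudorandomness.} Sampling a path by bisection goes back to L\'evy's
construction of Brownian motion. Local access to huge random objects is studied by
Goldreich, Goldwasser, and Nussboim~\cite{ggn10}. Biswas, Pyne, and
Rubinfeld~\cite{bpr22} treat random walks, including walks on graph products, and
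Lemma~\ref{lem:bisect} is a variant of these techniques. Their access algorithms
answer a bounded number of position queries, whereas an until formula depends on all
positions. To handle this, we use the idea by which Nisan and Wigderson~\cite{nw94}
show that $\NP$ with a random oracle yields $\AM$, with the theorem of
Bazzi~\cite{b09} providing the generator.

\section{Conclusion and Future Work}
\label{sec:concl}

We determined the complexity of approximating one \HyperPCTL probability with
propositional arguments, up to an inverse-polynomial additive error. The problem is
$\AM$-complete for reachability and $\BPP^{\NP}$-complete for until. The $\AM$ lower
bound holds for the plain event that identical walkers meet, and under SETH this event
forces the exponent $n$ of the self-composition. For robust instances of bounded rank,
no $\PSPACE$ lower bound exists unless the polynomial hierarchy collapses.

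Several questions remain. Theorem~\ref{thm:seth} bounds the exponent from below, and
we have not given an algorithm that attains it on all chains. Our combs mix
exponentially slowly, so it would be useful to know how the complexity depends on the
mixing time. Finally, the algorithm of Theorem~\ref{thm:complete} reduces unbounded
until probabilities to polynomially many SAT queries. Its circuits are large, and
smaller ones could make it a practical alternative to the self-composition.

\begin{thebibliography}{99}

\bibitem{abbd20}
E.~\'Abrah\'am, E.~Bartocci, B.~Bonakdarpour, and O.~Dobe.
Probabilistic hyperproperties with nondeterminism. In \emph{ATVA}, 2020.
arXiv:2005.06115.

\bibitem{ab18}
E.~\'Abrah\'am and B.~Bonakdarpour.
HyperPCTL: A temporal logic for probabilistic hyperproperties. In \emph{QEST}, 2018.
arXiv:1804.01853.

\bibitem{at26}
A.~M. Ahmadian and H.~Torfah.
Statistical verification of quantitative hyperproperties: Beyond Boolean
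quantification. arXiv:2608.03694, 2026.

\bibitem{bm88}
L.~Babai and S.~Moran.
Arthur--Merlin games: A randomized proof system, and a hierarchy of complexity
classes. \emph{J. Comput. Syst. Sci.}, 36(2), 1988.

\bibitem{b09}
L.~M.~J. Bazzi.
Polylogarithmic independence can fool DNF formulas.
\emph{SIAM J. Comput.}, 38(6), 2009.

\bibitem{bpr22}
A.~S. Biswas, E.~Pyne, and R.~Rubinfeld.
Local access to random walks. In \emph{ITCS}, 2022. arXiv:2102.07740.

\bibitem{crrst89}
A.~K. Chandra, P.~Raghavan, W.~L. Ruzzo, R.~Smolensky, and P.~Tiwari.
The electrical resistance of a graph captures its commute and cover times.
In \emph{STOC}, 1989.

\bibitem{cs10}
M.~R. Clarkson and F.~B. Schneider.
Hyperproperties. \emph{J. Comput. Secur.}, 18(6), 2010.

\bibitem{dft20}
R.~Dimitrova, B.~Finkbeiner, and H.~Torfah.
Probabilistic hyperproperties of Markov decision processes. In \emph{ATVA}, 2020.
arXiv:2005.03362.

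\bibitem{d11}
A.~Drucker. A PCP characterization of AM. In \emph{ICALP}, 2011.

\bibitem{g26}
L.~Gerlach, T.~Winkler, E.~\'Abrah\'am, B.~Bonakdarpour, et al.
Tractable hyperproperties for MDPs. arXiv:2604.06859, 2026.

\bibitem{ggn10}
O.~Goldreich, S.~Goldwasser, and A.~Nussboim.
On the implementation of huge random objects. \emph{SIAM J. Comput.}, 39(7), 2010.

\bibitem{hj94}
H.~Hansson and B.~Jonsson.
A logic for reasoning about time and reliability.
\emph{Formal Aspects Comput.}, 6(5), 1994.

\bibitem{hs88}
R.~Holley and D.~Stroock.
Simulated annealing via Sobolev inequalities. \emph{Comm. Math. Phys.}, 115, 1988.

\bibitem{ip01}
R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT. \emph{J. Comput. Syst. Sci.}, 62(2), 2001.

\bibitem{k77}
D.~Kozen. Lower bounds for natural proof systems. In \emph{FOCS}, 1977.

\bibitem{k88}
M.~W. Krentel.
The complexity of optimization problems. \emph{J. Comput. Syst. Sci.}, 36(3), 1988.

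\bibitem{l83}
C.~Lautemann. BPP and the polynomial hierarchy.
\emph{Inf. Process. Lett.}, 17(4), 1983.

\bibitem{lp17}
D.~A. Levin and Y.~Peres.
\emph{Markov Chains and Mixing Times}, 2nd edition, Chapters 9 and 10. AMS, 2017.

\bibitem{nw94}
N.~Nisan and A.~Wigderson.
Hardness vs randomness. \emph{J. Comput. Syst. Sci.}, 49(2), 1994.

\bibitem{pw10}
M.~P\u{a}tra\c{s}cu and R.~Williams.
On the possibility of faster SAT algorithms. In \emph{SODA}, 2010.

\bibitem{sm73}
L.~J. Stockmeyer and A.~R. Meyer.
Word problems requiring exponential time. In \emph{STOC}, 1973.

\bibitem{wnbp21}
Y.~Wang, S.~Nalluri, B.~Bonakdarpour, and M.~Pajic.
Statistical model checking for hyperproperties. In \emph{CSF}, 2021.
arXiv:1902.04111.

\bibitem{w50}
H.~Wielandt. Unzerlegbare, nicht negative Matrizen. \emph{Math. Z.}, 52, 1950.

\bibitem{w05}
R.~Williams.
A new algorithm for optimal 2-constraint satisfaction and its implications.
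\emph{Theor. Comput. Sci.}, 348, 2005.

\end{thebibliography}

\end{document}
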